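# Reachability and Controllability of the State Covariance Are Undecidable for Decentralized Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a discrete-time linear system with a Gaussian initial state, controlled by several stations, each of which observes its own linear function of the state. Strategies may be nonlinear and may use any finite expected energy. We prove that no algorithm decides whether a given terminal covariance is reachable, or whether all positive definite ones are. This holds for horizon two, for time-invariant plants of one fixed size, and under the promise that either every positive definite covariance is reachable or every reachable covariance has trace at least one. Consequently, the optimal value of a two-stage decentralized linear-quadratic-Gaussian problem with a terminal cost and no input penalty cannot be computed, even within a constant factor. For horizon one, the same questions reduce to linear algebra and semi-definite programming.

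## 1 Introduction

Covariance control began with the assignment of steady-state covariances [1], and was later developed over finite horizons in continuous and discrete time [2, 3]. Its basic feasibility question is which covariances can be produced at a given time with finite expected energy. For a discrete-time controller that observes the whole state, Liu and Tsiotras [4] gave a complete answer. Randomized linear feedback suffices, the reachable set is described by linear matrix inequalities, and controllability is equivalent to range conditions on Gramians. Further results for noise-free continuous-time systems appear in [5].

Covariance steering is also applied to multi-agent systems [6], in which no agent need observe the whole state. The corresponding linear-quadratic-Gaussian (LQG) problems have linear solutions when the information is static or partially nested [7, 8]. Otherwise, nonlinear strategies can be better already over two stages [9], by an arbitrarily large factor [10], and the optimal strategy may have no closed form [11]. These facts leave open whether the achievable performance can be computed. Indeed, Witsenhausen's problem can be solved within a constant factor [12], and quantized strategies are asymptotically optimal for broad classes of teams [13].

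The known finite-horizon hardness results concern finite models. The discrete Witsenhausen problem is NP-complete [14] and hard to approximate [15], and decentralized Markov decision problems are NEXP-complete [16]. All of these problems are decidable. Undecidability is known for partially observed Markov decision problems, but there the horizon is unbounded [17].

In this paper, we show that the decentralized versions of the questions in [4] have no algorithmic answer, even with linear dynamics, Gaussian randomness, two time steps and fixed dimensions.

*Contributions:* First, we realize every recursively enumerable set as the set of controllable members of a one-parameter family of two-step plants, with a uniform gap between the two cases (Theorem 2). Here controllability refers to positive definite targets. Second, we deduce that reachability and controllability are undecidable, that no semialgebraic criterion for them exists, and that the optimal terminal LQG cost cannot be approximated (Corollary 1). Third, we show that the energy needed to reach a fixed target has no computable bound (Corollary 2). Horizon two is the shortest for which this happens (Theorem 1). We know of no earlier undecidability result for a finite-horizon LQG team.

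The proof makes any nearly optimal team transmit sinusoids whose frequencies solve a Diophantine equation. It rests on the Davis–Putnam–Robinson–Matiyasevich theorem [18] and borrows three further ideas. Arithmetic is encoded by von Staudt's incidence constructions, relatives of which underlie the undecidability results for network coding and entropic matroids [19, 20]. Functional equations are enforced by self-testing with random masks [21, 22]. A coarse measurement is refined by a periodic signal, as in modulo-lattice modulation [23].

Section 2 states the problems and Section 3 the results. The plants are constructed in Section 4 and analyzed in Section 5. Section 6 gives an example. Two auxiliary lemmas are proved in the Appendix.

## 2 Problem Formulation

Consider a system with $s$ control stations,

$$x_{k+1}=Ax_k+\sum_{i=1}^{s}B_iu_k^i+Dw_k,\qquad y_k^i=C_ix_k,\qquad k=0,\dots,K-1, \tag{1}$$

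where $x_k\in\mathbb R^n$, $x_0\sim\mathcal N(0,\Sigma_0)$, and the $w_k$ are standard Gaussian vectors, independent of each other and of $x_0$.

A *strategy* specifies $u_k^i$ as a Borel function of $(y_0^i,\dots,y_k^i,\sigma)$. The random seed $\sigma$ is independent of $x_0$ and the noise, and may be shared by the stations. The *energy* $\mathbb E\sum_{i,k}|u_k^i|^2$ must be finite. A strategy is *affine* if it is affine in the measurements for each value of $\sigma$.

A matrix $\Sigma$ is *reachable from* $\Sigma_0$ if some strategy gives $\operatorname{Cov}x_K=\Sigma$. The state covariance is *controllable* if every $\Sigma\succ0$ is reachable from every $\Sigma_0\succ0$. This is the convention that [4] uses in continuous time. Its discrete-time convention also includes singular targets, which we do not require.

**Problem 1.** Given rational data $(A,B_i,C_i,D,\Sigma_0,\Sigma)$ and $K$, decide whether $\Sigma$ is reachable from $\Sigma_0$.

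**Problem 2.** Decide whether the state covariance of (1) is controllable.

**Problem 3.** Approximate the optimal cost $J=\inf\mathbb E|x_K|^2$, where the infimum is over all strategies.

We write $\mathrm i$ for the imaginary unit and identify a complex quantity with a pair of real ones. The *phase* of $z\in\mathbb C$ is $\operatorname{ph}z=z/|z|$, with $\operatorname{ph}0=1$. The standard basis of $\mathbb Z^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $\langle\cdots\rangle$ denotes the span over $\mathbb Z$.

## 3 Main Results

### 3.1 Horizon One

For one step, the description in [4] carries over, by the Gaussian regression argument used for static teams [7]. Let $B=[B_1\ \cdots\ B_s]$, and let $\mathcal F$ be the linear space of matrices with block rows $F_1C_1,\dots,F_sC_s$.

**Theorem 1.** *For $K=1$, the set of covariances reachable from $\Sigma_0$ is*

$$\{(A+BF)\Sigma_0(A+BF)^{\mathsf T}+BVB^{\mathsf T}+DD^{\mathsf T}: F\in\mathcal F,\ V\succeq0\}.$$

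*The state covariance is controllable if and only if $D=0$, $\operatorname{rank}B=n$, and $A+BF=0$ for some $F\in\mathcal F$.*

**Proof:** Choose $F_i$ so that $u_0^i-F_iy_0^i$ is uncorrelated with $y_0^i$. The vector $x_0$ is the sum of a linear function of $y_0^i$ and a vector independent of $(y_0^i,\sigma)$. Hence these residuals are uncorrelated with $x_0$, and the formula holds with $V$ their joint covariance. Conversely, the seed can supply residuals with any covariance $V$.

The three conditions are clearly sufficient for controllability. If arbitrarily small covariances are reachable from $I_n$, then $D=0$ and the closed set $A+B\mathcal F$ contains zero. In that case $x_1\in\operatorname{range}B$, so $\operatorname{rank}B=n$. ∎

With the variable $Y=F\Sigma_0F^{\mathsf T}+V$ and a Schur complement, membership in this set becomes a semi-definite feasibility problem.

### 3.2 Horizon Two

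**Theorem 2.** *Let $\mathcal E\subseteq\mathbb N$ be recursively enumerable. There is a family of plants $\mathcal P_q$, $q\in\mathbb N$, of the form (1) with $K=2$ and $D=0$, whose dimensions do not depend on $q$. Two entries of the measurement matrices equal $-4^{-q}$, and all other matrix entries are integers independent of $q$. The family has the following properties.*

*i) If $q\in\mathcal E$, then every $\Sigma\succ0$ is reachable from every $\Sigma_0\succeq0$, and $J=0$.*

*ii) If $q\notin\mathcal E$, then every covariance reachable from $I_n$ has trace at least one.*

*iii) For every $q$, every covariance reached from $I_n$ by an affine strategy has trace at least one.*

The proof is given in Section 5. In i), only one station randomizes, so the theorem also holds when shared seeds are not allowed.

**Corollary 1.** *There are fixed dimensions for which, with $K=2$, Problems 1 and 2 are undecidable, and no algorithm computes $J$ within an additive error of $1/3$ or within any constant factor. For these dimensions, the positive instances of Problems 1 and 2 do not form semialgebraic sets.*

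**Proof:** Let $\mathcal E$ be the halting set and $\Sigma_0=I_n$. Controllability of $\mathcal P_q$ and reachability of $I_n/(2n)$ are each equivalent to $q\in\mathcal E$. Moreover, $J=0$ for $q\in\mathcal E$, and $J\ge1$ otherwise.

The plants $\mathcal P_q$ lie in monotone order on a line, which meets a semialgebraic set in finitely many points and intervals. A semialgebraic criterion would therefore make $\mathcal E$ finite or cofinite. ∎

**Corollary 2.** *If $\mathcal E$ is the halting set, then no computable function of $q$ bounds, for all $q\in\mathcal E$, the infimal energy needed to steer $\mathcal P_q$ from $I_n$ to $I_n/(2n)$.*

Corollary 2 is also proved in Section 5.

**Remark 1.** Rank conditions, range inclusions and linear matrix inequalities with auxiliary variables all define semialgebraic sets. Thus the criteria of [4, Theorems 3 and 4] have no decentralized counterparts of the same form. By iii), the reduction to randomized linear feedback [4, Proposition 2] fails as well.

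## 4 Construction of the Plants

In this section, we first express membership in $\mathcal E$ by span conditions in $\mathbb Z^3$. We then build a two-stage network that tests these conditions, and realize it in the form (1).

### 4.1 Span Systems

A *span system* has unknowns $v_1,\dots,v_m\in\mathbb Z^3$ and finitely many constraints of two kinds:

- (a) $v_j$ lies in the integer span of specified basis vectors and specified unknowns of index less than $j$;
- (b) $\mathbf e_l$ lies in the integer span of specified basis vectors and specified unknowns.

**Lemma 1.** *For each recursively enumerable set $\mathcal A$ of positive integers, there is a span system with the following properties. Every solution satisfies*

$$v_1=\pm(\mathbf e_1-\eta\,\mathbf e_3),\qquad v_2=\pm(\mathbf e_1-\eta\alpha\,\mathbf e_3) \tag{2}$$

*for some $\eta=\pm1$ and some $\alpha\in\mathcal A$, called its value. Conversely, for every $\alpha\in\mathcal A$ there is a solution with $v_1=\mathbf e_1-\mathbf e_3$ and $v_2=\mathbf e_1-\alpha\mathbf e_3$.*

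**Proof:** By the Davis–Putnam–Robinson–Matiyasevich theorem [18] and the four-square theorem, there are nonzero polynomials $P,Q$ with nonnegative integer coefficients such that an integer $\alpha$ lies in $\mathcal A$ if and only if $P(\alpha,z)=Q(\alpha,z)$ for some integer vector $z$.

Let $\{i,j,l\}=\{1,2,3\}$. We *normalize $v$ at $i$* by imposing $\mathbf e_i\in\langle v,\mathbf e_j,\mathbf e_l\rangle$, which says that the $i$th coordinate of $v$ is $\pm1$. We give $v$ *type $ij$* by also imposing $v\in\langle\mathbf e_i,\mathbf e_j\rangle$. Then $v=\pm(\mathbf e_i-a\mathbf e_j)$ for an integer $a$, and we write $v=[a]_{ij}$.

Give $v_1$ both types $13$ and $31$, give $v_2$ type $13$, and give $v_3$ both types $23$ and $32$. Then $v_1=[\eta]_{13}$ and $v_3=[\eta']_{23}$ with $\eta,\eta'=\pm1$. Changing the sign of one coordinate in all unknowns preserves all constraints. We may therefore assume $\eta=\eta'=1$, and write $v_2=[\alpha]_{13}$.

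Introduce an unknown of type $13$ for each component of $z$. Further unknowns perform arithmetic.

*Products.* An unknown of type $il$ in $\langle[a]_{ij},[b]_{jl}\rangle$ must be $[ab]_{il}$. Starting from $v_1=[1]_{13}=[1]_{31}$ and $v_3=[1]_{23}=[1]_{32}$, this rule gives $[1]_{21}$. It then converts $[a]_{13}$ into $[a]_{12}$ and $[b]_{13}$ into $[b]_{23}$, and so produces $[ab]_{13}$.

*Sums.* An unknown $v$, normalized at $1$ and lying in both $\langle[a]_{12},\mathbf e_3\rangle$ and $\langle[b]_{13},\mathbf e_2\rangle$, must be $\pm(\mathbf e_1-a\mathbf e_2-b\mathbf e_3)$. An unknown of type $13$ in $\langle v,v_3\rangle$ must then be $[a+b]_{13}$.

*Equality.* An unknown of type $13$ in both $\langle[a]_{13}\rangle$ and $\langle[b]_{13}\rangle$ exists if and only if $a=b$.

In the first two rules, the stated vectors do satisfy the constraints. Evaluate $P$ and $Q$ by these rules, and impose equality of the results. ∎

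From now on, fix the span system for

$$\mathcal A=\{\alpha\in\mathbb N: 4^q/2<\alpha<2\cdot4^q\text{ for some }q\in\mathcal E\}.$$

Add to it the vacuous constraints $\mathbf e_l\in\langle\mathbf e_l\rangle$ and $v_j\in\langle\mathbf e_1,\mathbf e_2,\mathbf e_3\rangle$ for all $l$ and $j$. Put $N=4^q$. The intervals $(N/2,2N)$ are disjoint for different $q$, so a solution with value in $(N/2,2N)$ exists if and only if $q\in\mathcal E$.

### 4.2 The Network

A *network* has a vector $\omega$ of real random *primitives*, two stages of stations, and a vector $\zeta$ of *tests*. A first-stage station measures a linear function of $\omega$. A second-stage station measures a linear function of $\omega$ and the first-stage inputs. Each test is a linear combination of $\omega$ and all inputs. In a *network strategy*, each input is a deterministic Borel function of its station's measurement, and the energy is finite.

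The notation $U(z)$ means that $U$ is the input of a separate first-stage station that measures $z$. A *fresh* primitive is used in only one block. We use four kinds of blocks.

**Decoder.** Let $I_1,\dots,I_r$ and $T$ be linear combinations of primitives and first-stage inputs. The decoder $I_1,\dots,I_r\vdash T$ is a second-stage station that measures $(I_1+n_1,\dots,I_r+n_r)$. The noises $n_j$ are fresh, and $n_j$ is complex when $I_j$ is. The test is the station's input minus the target $T$.

**Squaring block.** Let $u\in\mathbb R^p$ be a vector of first-stage inputs, and let $R_0\in\mathbb R$ and $R\in\mathbb R^p$ be fresh. For $\delta\in\{-1,0,1\}$, put

$$Y^\delta=(Y_0^\delta,\dots,Y_p^\delta)=(R_0,\,R+\delta u).$$

For each $j$, a second-stage station measures $Y_j^\delta$ and applies the input $g_j^\delta$. The station measuring $R_0$ is common to the three values of $\delta$. For $0\le j<l\le p$, two more second-stage stations measure $Y_j^\delta\pm Y_l^\delta$ and apply $g_{j\pm l}^\delta$. The tests are $u$ itself and

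$$g_{j+l}^\delta+g_{j-l}^\delta-2g_j^\delta-2g_l^\delta. \tag{3}$$

Define symmetric $p\times p$ matrices by

$$G_{jj}^\delta=4g_j^\delta,\qquad G_{jl}^\delta=g_{j+l}^\delta-g_{j-l}^\delta\quad(1\le j<l\le p),\qquad G=G^1+G^{-1}-2G^0.$$

If all these stations use the function $y\mapsto\mu y^2/8$, then (3) vanishes and $G=\mu uu^{\mathsf T}$.

**Oscillator.** Let $z\in\mathbb R^d$ be a linear function of $\omega$, let $z'\in\mathbb R^d$ be fresh, and let $r\in\{1,2\}$. The oscillator on $z$ has complex first-stage inputs

$$U_0(z'),\qquad U_j(z+z'),\qquad S_j(z),\qquad 1\le j\le r.$$

The $S_j$ are its *signals*. It contains a squaring block on the real and imaginary parts of $U_0,\dots,U_r$. Let $G[U_j\bar U_l]$ be the linear combination of entries of $G$ that equals $\mu U_j\bar U_l$ when $G=\mu uu^{\mathsf T}$. The additional tests are

$$G[U_j\bar U_j]\quad(0\le j\le r),\qquad S_j-G[U_j\bar U_0]\quad(1\le j\le r). \tag{4}$$

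**Anchor.** Let $\xi_l$ be a primitive, and let $\xi_l'$ be fresh. The anchor on $\xi_l$ contains an oscillator on $\xi_l$ with two signals, named $S_l^+$ and $S_l^-$. It also has real first-stage inputs $X(\xi_l)$, $X'(\xi_l')$ and $X''(\xi_l+\xi_l')$, the test $X+X'-X''$, and three decoders:

$$X'+\operatorname{Re}S_l^-\vdash\xi_l',\qquad X'+\operatorname{Im}S_l^-\vdash\xi_l',\qquad X,\,S_l^-\vdash X. \tag{5}$$

The network for the parameter $q$ is built on three primitives $\xi=(\xi_1,\xi_2,\xi_3)$. It consists of the following blocks.

1. An anchor on each $\xi_l$.
2. For each unknown $v_j$, an oscillator with one signal $S_j$. It is placed on $z=\xi_3-\xi_1$ for $j=1$, on $z=\xi_3-\xi_1/N$ for $j=2$, and on $z=\xi$ for $j\ge3$.
3. A *constraint decoder* for each constraint $b\in\langle b_1,\dots,b_r\rangle$. Each generator $\mathbf e_l$ contributes the observed signal $S_l^+$, and each generator $v_j$ contributes $S_j$. The target is $S_j$ if $b$ is the unknown $v_j$, and $S_l^-$ if $b$ is the basis vector $\mathbf e_l$.

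All coefficients are integers independent of $q$, except for $-1/N$ in the two measurements $z$ and $z+z'$ of the oscillator for $v_2$.

### 4.3 Realization as a Plant

Write $\zeta=Z(\omega,u^{\rm I})+Z'u^{\rm II}$, where $u^{\rm I}$ and $u^{\rm II}$ collect the inputs of the two stages. Let $L$ be a positive integer, chosen in Section 5.3. The plant $\mathcal P_q$ has state $x=(x^a,x^b,x^c)$ and dynamics

$$x_{k+1}=\Big(0,\ \ (x_k^a,u_k^{\rm I}),\ \ L\,(Zx_k^b+Z'u_k^{\rm II})\Big)+u_k^\circ. \tag{6}$$

First-stage stations apply their measurement maps to $x^a$, and second-stage stations apply theirs to $x^b$. The input $u^\circ\in\mathbb R^n$ belongs to one extra station, which measures nothing.

Suppose that the first stage acts only at time $0$, and all other stations act only at time $1$. Then the plant runs the network with $\omega=x_0^a$, and $x_2=(0,0,L\zeta)+u_1^\circ$.

## 5 Reachability Analysis

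In this section, we first show that a solution of the span system makes $\operatorname{Cov}\zeta$ arbitrarily small. We then prove a converse that is uniform in $q$, and deduce the results of Section 3.2.

### 5.1 From Solutions to Strategies

**Proposition 1.** *Let $q\in\mathcal E$, and let $\omega$ have any Gaussian law. Then there are network strategies with $\operatorname{trace}\operatorname{Cov}\zeta$ arbitrarily small.*

**Proof:** Take a solution with $v_1=\mathbf e_1-\mathbf e_3$ and $v_2=\mathbf e_1-N\mathbf e_3$. For $\lambda\ge1$, put

$$S_l^+=\lambda^{m+3}e^{\mathrm i\lambda^2\xi_l},\qquad S_j=\lambda^{m+3-j}e^{\mathrm i\lambda^2v_j\cdot\xi},\qquad S_l^-=\lambda^2e^{\mathrm i\lambda^2\xi_l}.$$

Each signal is a function of its station's measurement. We show that every test is constant or tends to zero in $L^2$ as $\lambda\to\infty$.

*Oscillators.* The signals of one oscillator have the form $a_je^{\mathrm i\tau\cdot z}$ with a common $\tau$. Take

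$$\mu=\lambda^{m+5},\qquad U_0=\lambda^{-1}e^{\mathrm i\tau\cdot z'},\qquad U_j=(\lambda a_j/\mu)\,e^{\mathrm i\tau\cdot(z+z')},$$

and use $y\mapsto\mu y^2/8$ in the squaring block. Then $|U_j|\le1/\lambda$, and the tests (3) and (4) are constant.

*Constraint decoders.* Write $b=\sum c_jb_j$ with integers $c_j$. If the target has amplitude $a$, apply the input $a\prod_j\operatorname{ph}(I_j+n_j)^{c_j}$. By the form of the constraints (a) and (b), every observed signal has amplitude at least $\lambda a$. Since $|\operatorname{ph}(I+n)-\operatorname{ph}I|\le2|n|/|I|$, the error is at most $2\sum|c_j||n_j|/\lambda$.

*Anchors.* Let each of $X,X',X''$ be $\lambda^3$ times its measurement. The first two decoders in (5) divide their measurements by $\lambda^3$. Their errors are at most $(\lambda^2+|n_1|)/\lambda^3$.

The third decoder observes $Y=X+n_1$ and $Y'=\lambda^2e^{\mathrm iX/\lambda}+n_2$, and applies

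$$Y+\lambda\operatorname{Arg}\big(Y'e^{-\mathrm iY/\lambda}\big). \tag{7}$$

If $|n_1|\le\lambda$ and $|n_2|\le\lambda^2/2$, this principal argument differs from $-n_1/\lambda$ by at most $2|n_2|/\lambda^2$. The error is then at most $2|n_2|/\lambda$. Otherwise, the error is at most $|n_1|+\pi\lambda\le(1+\pi)|n_1|+2\pi|n_2|$. Dominated convergence completes the proof. ∎

### 5.2 From Strategies to Solutions

**Proposition 2.** *There is $\varepsilon>0$, independent of $q$, with the following property. Let $\omega$ be standard Gaussian, and let a network strategy satisfy $\operatorname{trace}\operatorname{Cov}\zeta\le\varepsilon$. Then the strategy is not affine. Moreover, the span system has a solution with value in $(N/2,2N)$, all of whose entries are bounded in absolute value by the energy of the strategy.*

It suffices to take a sequence of parameters $q$ and strategies with $\operatorname{trace}\operatorname{Cov}\zeta\to0$, and to prove the conclusions along a subsequence. We fix such a sequence, suppress its index $\nu$, and pass to subsequences freely.

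A *constant* is a deterministic quantity. It may depend on $\nu$ and need not be bounded. We write $V\approx W$ if $V-W\to0$ in probability, and call $V$ *tight* if it is bounded in probability. Every test is thus $\approx$ a constant.

We may assume that the first-stage inputs have mean zero. Indeed, the second-stage stations can add the subtracted means back to their measurements. The tests then change only by constants, and the energy does not increase.

Three elementary facts will be used repeatedly.

**(F1)** Let $W$ be centered Gaussian, with covariance in a fixed compact set of positive definite matrices. Then $F(W)\approx0$ if and only if $F\to0$ in Lebesgue measure on every ball. This holds because the densities are uniformly bounded above and below on each ball, and $W$ is tight.

**(F2)** If $V$ and $W$ are independent and $V\approx W$, then both are $\approx$ a constant. Indeed, Fubini's theorem gives a value $c$ of $W$ with $\mathbb E\min(1,|V-c|)\le\mathbb E\min(1,|V-W|)$. By (F1), the conclusion also holds for $V=f(z)$ and $W=g(z+z')$, where $z,z'$ are independent Gaussians as in (F1).

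**(F3)** Let $W$ be standard Gaussian and independent of $V$, and let $\Delta=\Delta(V)$ be tight. If $F(V,W)\approx0$, then $F(V,W+\Delta)\approx0$. Indeed, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives

$$\mathbb P\big(|F(V,W+\Delta)|>\kappa,\ |\Delta|\le\rho\big)\le e^{\rho^2/2}\,\mathbb P\big(|F(V,W)|>\kappa\big)^{1/2}.$$

We call the substitution in (F3) a *shift*. The first lemma says that a decoder cannot track a change that moves its observations by only a bounded amount. It also shows that small perturbations of a signal cannot carry useful hidden information.

**Lemma 2.** *Consider a decoder $I\vdash T$, where $I=(I_1,\dots,I_r)$. Let $\tilde I,\tilde T$ be functions of $\omega$ such that $I-\tilde I$ is tight and $T\approx\tilde T$. Let $\omega'$ be obtained from $\omega$ by a fixed number of shifts. Assume that $\tilde I$, $\tilde T$ and the shifts do not involve the decoder's noise. If $\tilde I(\omega')-\tilde I(\omega)$ is tight, then $\tilde T(\omega')\approx\tilde T(\omega)$.*

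**Proof:** Let $n$ be the noise, and let $\gamma$ be the station's function minus the mean of its test. Then $\gamma(I+n)\approx\tilde T(\omega)$. Shifting $n$ gives $\gamma(\tilde I(\omega)+n)\approx\tilde T(\omega)$. Substituting $\omega'$ gives $\gamma(\tilde I(\omega')+n)\approx\tilde T(\omega')$. Shifting $n$ again gives $\gamma(\tilde I(\omega)+n)\approx\tilde T(\omega')$. ∎

**Lemma 3.** *For each squaring block, there are constants $\mu\ne0$ and $o\in\mathbb R^p$, and linear forms $\ell_{jl}$, such that*

$$G_{jl}\approx\mu(u_j-o_j)(u_l-o_l)+\ell_{jl}(R)+\text{const}.$$

**Proof:** Since $u$ is a centered test, $\mathbb P(|u|\le1)\ge1/2$ eventually. Also, $u$ is independent of $(R_0,R)$. Hence the density of $Y^\delta$ is at least a fixed positive multiple of the $\mathcal N(0,I/2)$ density. Under the latter law, the stations' functions are therefore square integrable, and the variances of (3) tend to zero.

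Apply Lemma 6 in the Appendix to every pair $j<l$. Since the station measuring $R_0$ is shared, we obtain a single constant $c$ and constants $\beta_j^\delta$ with

$$g_j^\delta(y)=cy^2+2\beta_j^\delta y+\text{const},\qquad g_{j\pm l}^\delta(y)=cy^2+2(\beta_j^\delta\pm\beta_l^\delta)y+\text{const},$$

up to remainders that tend to zero locally in measure. By (F1) and (F3), the remainders are $\approx0$ at the actual measurements. Thus

$$G_{jl}^\delta\approx4cY_j^\delta Y_l^\delta+4\big(\beta_j^\delta Y_l^\delta+\beta_l^\delta Y_j^\delta\big)+\text{const}.$$

With $\beta=4(\beta^1-\beta^{-1})$, it follows that

$$G_{jl}\approx8c\,u_ju_l+\beta_ju_l+\beta_lu_j+\ell_{jl}(R)+\text{const}.$$

If $c=0$, replace it by $1/\nu$ in this relation, which remains true because $u$ is tight. Now take $\mu=8c$ and $o=-\beta/\mu$. ∎

**Lemma 4.** *The signals of each oscillator satisfy $S_j\approx\text{const}+a_je^{\mathrm i\tau_j\cdot z}$ for constants $a_j\in\mathbb C$ and $\tau_j\in\mathbb R^d$. These can be chosen so that $\tau_1-\tau_2\to0$ whenever $r=2$ and $|a_1|,|a_2|\to\infty$.*

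**Proof:** By Lemma 3, each test in (4) is $\approx$ a linear form in $R$ plus a variable independent of $R$. The test is also $\approx$ a constant. By (F2), so is each of the two parts.

Regard the offsets as complex numbers, and put $V_j=|\mu|^{1/2}(U_j-o_j)$. After changing the sign of the signals if $\mu<0$, we obtain constants $\rho_j\ge0$ and $c_j$ with

$$|V_j|^2\approx\rho_j^2\quad(0\le j\le r),\qquad S_j-c_j\approx V_j\bar V_0\quad(1\le j\le r).$$

The first relation implies both $|V_j|\approx\rho_j$ and $\rho_j(|V_j|-\rho_j)\approx0$.

Fix $j\ge1$. Of $V_0$ and $V_j$, let $V$ be the one with the larger radius $\rho$, and let $V'$ be the other. Then $(|V|-\rho)|V'|\approx0$, so

$$|S_j-c_j|\approx|V_j||V_0|\approx\rho|V'|.$$

The left side is a function of $z$, and the right side is a function of $z'$ or of $z+z'$. By (F2), all three are $\approx$ a constant $a\ge0$. If $a\to0$, take $a_j=0$ and $\tau_j=0$.

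Otherwise, we may assume that $a$ is bounded away from zero. Let $f(z)$, $g(z')$ and $h(z+z')$ be the phases of $S_j-c_j$, $V_0$ and $V_j$. Then

$$S_j-c_j\approx af(z),\qquad a\big(f(z)g(z')-h(z+z')\big)\approx0.$$

Lemma 7 in the Appendix gives the stated form of $S_j$, together with $g(z')\approx e^{\mathrm i(\tau_j\cdot z'+\phi_j)}$.

The function $g$ is the same for both signals. Hence, if both amplitudes diverge, $e^{\mathrm i(\tau_1-\tau_2)\cdot z'}$ is $\approx$ a constant of modulus one. Its expectation is $e^{-|\tau_1-\tau_2|^2/2}$, so $\tau_1-\tau_2\to0$. ∎

Lemma 4 still permits nearly linear signals, which have a large amplitude and a small frequency. The anchors exclude them.

**Lemma 5.** *Write $S_l^\pm\approx\text{const}+a_l^\pm e^{\mathrm it_l^\pm\xi_l}$ as in Lemma 4. Then $|a_l^\pm|\to\infty$, $|t_l^\pm|\to\infty$, and $t_l^+-t_l^-\to0$.*

**Proof:** Drop the index $l$, and write $a=a^-$ and $t=t^-$. Lemma 6, with $h_+=2X''$ and $h_-=0$, gives a constant $M$ such that $X\approx M\xi+\text{const}$ and $X'\approx M\xi'+\text{const}$. We use these expressions, and those for $S^\pm$, as the functions $\tilde I,\tilde T$ in Lemma 2.

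Shift $\xi'$ by $1$ in the first decoder of (5). The target changes by $1$, and the observation changes by $M$. By Lemma 2, $M$ has no bounded subsequence, so $|M|\to\infty$.

Next, shift $\xi$ by $1/M$ in the third decoder. The target and the first observation change by $1$. Hence the change $|a|\,|e^{\mathrm it/M}-1|$ in the second observation must diverge. This gives

$$|a|\to\infty,\qquad |at|/|M|\to\infty.$$

Suppose that $t$ is bounded along a subsequence. Then $h=M/(|a|t)\to0$ and $th\to0$. Therefore

$$\Delta(\xi)=\frac aM\,e^{\mathrm it\xi}\big(e^{\mathrm ith}-1\big)$$

has a deterministic modulus that tends to one. Replace $(\xi,\xi')$ by $(\xi+h,\ \xi'-\operatorname{Re}\Delta(\xi))$. This pair of shifts leaves $M\xi'+\operatorname{Re}(ae^{\mathrm it\xi})$ unchanged, so the first decoder gives $\operatorname{Re}\Delta\approx0$. In the same way, the second decoder gives $\operatorname{Im}\Delta\approx0$. This contradiction proves that $|t|\to\infty$.

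Finally, the constraint $\mathbf e_l\in\langle\mathbf e_l\rangle$ supplies the decoder $S^+\vdash S^-$. Shifting $\xi$ by $\pi/t$ changes its target by $2|a|$ in modulus, so $|a^+|\to\infty$. Lemma 4 now gives $t^+-t^-\to0$. ∎

**Proof of Proposition 2:** Put $t_l=t_l^+$ and $\Lambda=\operatorname{diag}(t_1,t_2,t_3)$. By Lemma 4, the signal of the $j$th unknown satisfies $S_j\approx\text{const}+a_je^{\mathrm i\tau_j\cdot\xi}$ for some $\tau_j\in\mathbb R^3$. The measurements chosen for $j=1,2$ give

$$\tau_{1,1}+\tau_{1,3}=0,\qquad\tau_{2,1}+\tau_{2,3}/N=0. \tag{8}$$

We may assume that each $|a_j|$ is either bounded or tends to infinity.

*Step 1: the frequencies lie near a lattice.* If $a_j$ is bounded, set $v_j=0$. In this case $S_j$ differs from a constant by a tight variable.

Suppose instead that $|a_j|\to\infty$. For each $l$, write $\tau_{j,l}/t_l=v_{j,l}+\kappa$ with $v_{j,l}\in\mathbb Z$ and $|\kappa|\le1/2$. Let

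$$p=\min\big(\lfloor|t_l|\rfloor,\ \lfloor1/(2|\kappa|)\rfloor\big),$$

where the second entry is infinite if $\kappa=0$. The shift of $\xi_l$ by $2\pi p/t_l$ is bounded and preserves $e^{\mathrm it_l\xi_l}$. Lemma 2, applied to $S_1^+,S_2^+,S_3^+\vdash S_j$, gives

$$4|a_j|\,p|\kappa|\le|a_j|\,|e^{2\pi\mathrm ip\kappa}-1|\to0.$$

If $p=\lfloor1/(2|\kappa|)\rfloor$, then $p|\kappa|\ge1/4$, which is eventually impossible. Hence $p=\lfloor|t_l|\rfloor$ and $a_jt_l\kappa\to0$. We have shown that

$$a_j(\tau_j-\Lambda v_j)\to0,\qquad S_j\approx\text{const}+a_je^{\mathrm iv_j\cdot\Lambda\xi}. \tag{9}$$

*Step 2: the vectors $v_j$ solve the span system.* Suppose that a constraint $b\in\langle b_1,\dots,b_r\rangle$ fails along a subsequence. Then $b\neq0$, so the amplitude of the target of its decoder tends to infinity.

Characters separate the points of $\mathbb Z^3/\langle b_1,\dots,b_r\rangle$. Hence there is $\theta\in[0,2\pi)^3$ with $e^{\mathrm ib_j\cdot\theta}=1$ for all $j$ and $e^{\mathrm ib\cdot\theta}\ne1$. After replacing $\theta$ by an integer multiple modulo $2\pi$, we may assume that $|e^{\mathrm ib\cdot\theta}-1|\ge1$.

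Shift $\xi$ by $\Lambda^{-1}\theta$, which tends to zero. For $\tilde I$, use constants for the observed signals of bounded amplitude, and the expressions in Lemma 5 and (9) for the others. Then $\tilde I$ is unchanged by the shift.

The expression for the target changes by at least $1-o(1)$ times its amplitude. For a target $S_l^-$, this uses $t_l^--t_l\to0$. This contradicts Lemma 2, so all constraints hold eventually.

*Step 3: the value is close to $N$.* By Lemma 1, the relations (2) hold. In particular, $v_1,v_2\ne0$, so (9) applies to both. Combining (2), (8) and (9) gives

$$t_1-\eta t_3\to0,\qquad t_1-\eta t_3\,\alpha/N\to0.$$

Since $|t_3|\to\infty$, we obtain $\alpha/N\to1$. Thus $\alpha\in(N/2,2N)$ eventually.

*Step 4: the energy bound.* If $v_{j,l}\ne0$, shift $\xi_l$ by $\pi/(t_lv_{j,l})$ in the decoder used in Step 1. The target changes by $2|a_j|$ in modulus, and the observation changes by at most $\pi|a_l^+|/|v_{j,l}|$. By Lemma 2, $|v_{j,l}|\le|a_l^+|$ eventually.

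The angle $t_l\xi_l$ becomes uniform modulo $2\pi$. For any constant $c$, the inequality $|c+a_l^+e^{\mathrm i\vartheta}|\ge|a_l^+|$ holds on a half-circle of angles $\vartheta$. Hence, eventually,

$$\mathbb E|S_l^+|^2\ge|a_l^+|^2/4\ge|a_l^+|\ge|v_{j,l}|.$$

*Step 5: nonlinearity.* Let $h=\pi/t_1$. By (F3),

$$S_1^+(\xi_1+h)+S_1^+(\xi_1-h)-2S_1^+(\xi_1)\approx-4a_1^+e^{\mathrm it_1\xi_1}.$$

The right side diverges in modulus, whereas the left side vanishes for an affine strategy. ∎

### 5.3 Proofs of the Main Results

**Proof of Theorem 2:** Choose the integer $L$ in (6) so that $L^2\varepsilon\ge3$. It depends on the span system, but not on $q$.

Let $q\in\mathcal E$, $\Sigma_0\succeq0$ and $\Sigma\succ0$. By Proposition 1, the covariance $\Sigma'$ of $(0,0,L\zeta)$ can be made arbitrarily small. Let the extra station cancel the mean of this vector at time $1$. This proves that $J=0$. Once $\Sigma'\prec\Sigma$, let that station also add an independent $\mathcal N(0,\Sigma-\Sigma')$ vector. This proves i).

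Conversely, let $\Sigma_0=I_n$, and let a strategy of energy $E$ give $\operatorname{trace}\operatorname{Cov}x_2<1$. Condition on $(\sigma,x_0^b)$. The vector $\omega=x_0^a$ remains standard Gaussian. The inputs $u_0^\circ,u_1^\circ$ and the time-$0$ measurements of the second stage become constants.

Hence $u_0^{\rm I}$ and $u_1^{\rm II}$ form a network strategy, and $x_2^c=L\zeta+\text{const}$. This network strategy is affine if the original strategy is. By the law of total covariance,

$$\mathbb E\operatorname{trace}\operatorname{Cov}(\zeta\mid\sigma,x_0^b)<L^{-2}\le\varepsilon/3.$$

By Markov's inequality, some value of $(\sigma,x_0^b)$ gives a network strategy with $\operatorname{trace}\operatorname{Cov}\zeta\le\varepsilon$ and energy at most $3E$. Proposition 2 shows that $q\in\mathcal E$ and that the strategy is not affine. This proves ii) and iii). ∎

**Proof of Corollary 2:** Suppose that $F(q)$ is a computable bound. For $q\in\mathcal E$, the preceding proof gives a solution of the span system with value in $(N/2,2N)$ and entries at most $3(F(q)+1)$ in absolute value. For $q\notin\mathcal E$, no solution has a value in that interval. A finite search would therefore decide the halting problem. ∎

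**Remark 2.** The proof gives no numerical value for $\varepsilon$ or $L$. This does not affect the reductions, because one fixed integer $L$ serves for all $q$.

## 6 Example

The three decoders (5) show, in closed form, why linear signals fail. Let $X=M\xi$ and $X'=M\xi'$, and suppose that $S^-=(\beta_1+\mathrm i\beta_2)\xi$. All variables are then jointly Gaussian. For standard primitives, the least total mean-square error of the three decoders is

$$\frac{\beta_1^2+1}{M^2+\beta_1^2+1}+\frac{\beta_2^2+1}{M^2+\beta_2^2+1}+\frac{M^2}{M^2+\beta_1^2+\beta_2^2+1}>1.$$

The first two decoders need the amplitude of $S^-$ to be much smaller than $M$. The third needs its slope to be much larger than $M$. A linear signal cannot meet both requirements.

Now take $M=\lambda^3$ and $S^-=\lambda^2e^{\mathrm i\lambda^2\xi}$. The amplitude is $\lambda^2$ and the slope is $\lambda^4$. With the decoders of Proposition 1, including (7), the total mean-square error is $O(\lambda^{-2})$.

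## 7 Concluding Remarks

This paper shows that the finite-horizon reachability theory of the state covariance has no algorithmic extension to general decentralized information. One step gives a semi-definite feasibility problem. Two steps suffice to encode the halting problem in plants of a fixed size.

The construction uses many stations, exact linear dependencies among their measurements, and energy that is finite but neither bounded nor penalized. It does not settle the case of two stations, or that of a positive definite input penalty. It also leaves open whether controllability to all positive semi-definite targets, including zero, is decidable.

## Appendix

Both lemmas concern sequences, with the conventions of Section 5.2. The first is a stability statement for the parallelogram law.

**Lemma 6.** *Let $z,z'$ be independent centered Gaussian scalars with the same fixed positive variance. Let $f(z)$, $g(z')$ and $h_\pm(z\pm z')$ be square integrable, with*

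$$\operatorname{Var}\big(h_+(z+z')+h_-(z-z')-2f(z)-2g(z')\big)\to0.$$

*Write the orthogonal projection of each function onto the polynomials of degree at most two in its argument $y$ as $c_\bullet y^2+2\beta_\bullet y+\text{const}$. Then the four remainders tend to zero in $L^2$, the four numbers $c_\bullet$ differ by $o(1)$, and $\beta_\pm-(\beta_f\pm\beta_g)\to0$.*

**Proof:** Expand each function in normalized Hermite polynomials of its standardized argument. Terms of different degrees are orthogonal. Two Hermite polynomials of degree $k$, whose arguments have correlation $\rho$, have inner product $\rho^k$.

Each of the four arguments is uncorrelated with one of the others, and has correlation $\pm2^{-1/2}$ with the remaining two. For $k\ge3$, the Gram matrix in degree $k$ therefore has least eigenvalue at least

$$1-2^{1-k/2}\ge1-2^{-1/2}.$$

Summing over $k\ge3$ shows that the remainders tend to zero.

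The projected combination is a polynomial of degree at most two whose variance tends to zero. Its nonconstant coefficients thus tend to zero. Up to fixed factors, they are

$$c_++c_--2c_f,\quad c_++c_--2c_g,\quad c_+-c_-,\quad\beta_++\beta_--2\beta_f,\quad\beta_+-\beta_--2\beta_g.$$

The remaining claims follow. ∎

The second lemma adapts the self-correction argument of [21] and the Fourier argument of [22]. The factor $a$ in it may be unbounded.

**Lemma 7.** *Let $z,z'\in\mathbb R^d$ be independent Gaussian vectors as in (F1), and let $a>0$ be bounded away from zero. Let $f,g,h$ be Borel functions of modulus one with*

$$a\big(f(z)g(z')-h(z+z')\big)\approx0.$$

*Then there are constants $\tau\in\mathbb R^d$ and $\phi,\phi'\in\mathbb R$ such that*

$$a\big(f(z)-e^{\mathrm i(\tau\cdot z+\phi)}\big)\approx0,\qquad a\big(g(z')-e^{\mathrm i(\tau\cdot z'+\phi')}\big)\approx0.$$

**Proof:** Let $b\in\mathbb R^d$ be any bounded sequence. By (F1), we may replace $(z,z')$ by $(z+b,z'-b)$ in the hypothesis. Comparing the two relations gives

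$$a\,\frac{f(z+b)}{f(z)}\approx a\,\frac{g(z')}{g(z'-b)}.$$

By (F2), both sides are $\approx a$ times a constant of modulus one.

For each $b$, let $\chi(b)$ be the first point of a fixed countable dense subset of the unit circle that minimizes

$$\mathbb E\min\big(1,\ a|f(z+b)-\chi f(z)|\big)$$

to within $1/\nu$. Then $\chi$ is Borel. For every bounded sequence $b$,

$$a\big(f(z+b)-\chi(b)f(z)\big)\approx0,\qquad a\big(g(z'+b)-\chi(b)g(z')\big)\approx0. \tag{10}$$

Since the sequence is arbitrary, (10) holds uniformly for $b$ in bounded sets. Composing two translations gives

$$a\,|\chi(b+b')-\chi(b)\chi(b')|\to0\quad\text{uniformly on bounded sets}. \tag{11}$$

Restrict $\chi$ to one coordinate axis, and choose $t$ with $e^{\mathrm it}=\chi(1)$. Let $\psi$ be the $1$-periodic function equal to $\chi(b)e^{-\mathrm itb}$ on $[0,1)$. By (11),

$$\kappa:=\sup_{b,b'}|\psi(b+b')-\psi(b)\psi(b')|=o(1/a).$$

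In particular, $\kappa\to0$. Parseval's identity gives

$$1-\kappa\le\Big|\int_0^1\!\!\int_0^1\psi(b)\psi(b')\overline{\psi(b+b')}\,db\,db'\Big|=\Big|\sum_k\hat\psi(k)|\hat\psi(k)|^2\Big|\le\max_k|\hat\psi(k)|.$$

Choose a maximizing $k$, and integrate $\psi(b+b')-\psi(b)\psi(b')$ against $e^{-2\pi\mathrm ikb'}$. This yields

$$|e^{2\pi\mathrm ikb}-\psi(b)|\le\frac{\kappa}{1-\kappa}\quad\text{for all }b.$$

Doing this on each axis and using (11), we obtain $\tau\in\mathbb R^d$ such that $a|\chi(b)-e^{\mathrm i\tau\cdot b}|\to0$ uniformly on bounded sets.

Put $F(z)=f(z)e^{-\mathrm i\tau\cdot z}$. By (10), $a(F(z+b)-F(z))\approx0$ uniformly for bounded $b$. Since $z'$ is tight and independent of $z$, it follows that $aF(z+z')\approx aF(z)$. By (F2), $aF(z)\approx ae^{\mathrm i\phi}$ for a constant $\phi$. The same argument applies to $g$. ∎
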